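# Understanding the Limits of Rules of Thumb under Boredom

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the model of fashion of Das Sarma, Gollapudi, Panigrahy and Zhang, in which a person picks one of $n$ items each day and the utility of an item is discounted by boredom that decays at rate $r$. They showed that the double-greedy rule loses $O(\alpha r\log n)$ in long-run average utility, where $\alpha$ bounds the boredom coefficients. We determine how far this guarantee can be improved by any *rule of thumb*. By this we mean a rule that scores each item separately and picks the highest score, where the score equals the base utility at zero boredom and never increases with boredom.

First, we show that for $r\le 1/2$ double-greedy loses only $O(\alpha\min(r,nr^2))$. Second, we prove that for all large enough $n$ and small enough $r$, every rule of thumb loses $\Omega(\alpha\min(r,nr^2))$ on some instance. The score may be discontinuous and tuned to $n$, $r$ and $\alpha$, and near-ties may be broken by a planner who knows the whole instance. Thus double-greedy is an optimal rule of thumb up to a constant factor. The lower bound comes from a fashion cycle that repairs itself after small errors.

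## 1 Introduction

A person who chooses a restaurant every evening rarely works out a timetable. She considers how much she likes each place and how tired of it she is, and goes to the one that comes out best. In this paper we ask how much utility must be lost by deciding in this way.

Das Sarma, Gollapudi, Panigrahy and Zhang [2] modeled such choices with an exponentially decaying boredom, and asked whether some easily remembered rule is optimal. They showed that exact optimization is NP-hard and that picking the item of highest current utility can be poor. They also showed that counting boredom twice is nearly optimal when it decays slowly. One might hope to do better in three ways.

1. **A better analysis.** The guarantee for doubling contains a factor $\log n$.
2. **A better score.** Doubling could be replaced by a nonlinear or discontinuous penalty that depends on the item.
3. **Better tie-breaking.** Close calls could be settled at random, or by looking ahead.

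We show that the first removes the logarithm, and gains more when there are few items. The other two together gain at most a constant factor in the worst case, provided that "close" means within a small constant times $\alpha r$.

**Discussion of our results.** To perform well on very simple instances, a rule must give certain items nearly prescribed scores. We then combine these items so that any such scores produce a fashion cycle. One large group of items is in fashion for half of each round and absent for the other half, while another group misses a quarter of the uses it should get. The cycle starts from empty memory, and small errors never destroy it. Our lower bound determines the order of the loss only. Its constant is extremely small, and we have not tried to optimize it.

**Outline of the paper.** Section 2 gives the model and states the theorems, and Section 3 proves them. Section 4 lists open questions.

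**Related work.** The closest work is [2]. We know of no sharper published guarantee for double-greedy, and no published lower bound for general scores in this model. Leqi et al. [7] study the same dynamics as *rebounding bandits*. They prove that greedy is optimal for identical items and bound the loss of lookahead policies. Kleinberg and Immorlica [6] give an approximation scheme when rewards are concave in the time since the last use.

Rules of thumb are index policies for a restless bandit [9]. Weber and Weiss [8] and Gast, Gaujal and Yan [4] exhibit Markov chains on which limit cycles make Whittle's index policy suboptimal. Hong et al. [5] give instances whose optimal stationary distribution is unstable under every LP-priority policy. These examples are free to choose their transition matrices. Here the dynamics are fixed, each item has two parameters, and we obtain the exact order of the loss.

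We borrow from this literature the use of a limit cycle as an obstruction, and the calibration of an item against a constant alternative. Our upper bound uses the constant-step argument for the Frank–Wolfe method [3] and a potential in the style of cup-game analyses [1].

## 2 Contributions of Our Study

### 2.1 Modeling boredom and rules of thumb

Item $i$ has a base utility $v_i$ and a boredom coefficient $\alpha_i\in[0,\alpha]$. One item is used each day, and $x_i(t)\in\{0,1\}$ indicates the use of $i$ on day $t$. With $q=1-r$, the memory of item $i$ satisfies
$$M_i(0)=0,\qquad M_i(t+1)=qM_i(t)+rx_i(t).$$
Its boredom is $b_i(t)=\alpha_iM_i(t)$, and using it yields utility $v_i-b_i(t)$. (This is the recurrence used in the proofs of [2]. The closed formula there has one more factor $q$, which only rescales the $\alpha_i$.) After an example in [2], we call an item with $\alpha_i=0$ *water*.

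For a sequence of choices, let $\underline U$ and $\overline U$ be the lower and upper limits of its average daily utility. Let $U^*$ be the supremum of $\overline U$ over all sequences. A sequence *loses at most* $\Gamma$ if $\underline U\ge U^*-\Gamma$, and *loses at least* $\Gamma$ if $\overline U\le U^*-\Gamma$.

A **rule of thumb** is a real function $S$ that gives item $i$ the score $S(v_i,\alpha_i,b_i(t))$, such that

* $S(v_i,\alpha_i,0)=v_i$, and
* $S$ is nonincreasing in its last argument.

The function may depend on $n$, $r$ and $\alpha$. A sequence *follows $S$ with slack $\eta$* if each day it uses an item whose score is within $\eta$ of the highest. Greedy has score $v_i-b_i$, and double-greedy has score $v_i-2b_i$.

### 2.2 Utility optimization with rules of thumb

#### 2.2.1 Double-greedy algorithm

We first sharpen the $O(\alpha r\log n)$ bound of [2].

**Theorem 2.1.** *For $r\le1/2$, double-greedy with any tie-breaking loses at most $\min(8\alpha r,\,35\alpha nr^2)$.*

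#### 2.2.2 Lower bound for every rule

Our main result matches this bound in both $n$ and $r$.

**Theorem 2.2.** *There are absolute constants $c,r_0,n_0>0$ with the following property. For all $n\ge n_0$, $0<r\le r_0$, $\alpha>0$ and every rule of thumb $S$, there is an instance with $n$ items and coefficients at most $\alpha$ on which every sequence that follows $S$ with slack $c\alpha r$ loses at least*
$$c\,\alpha\min(r,nr^2).$$
*The instance has at most seven distinct kinds of items.*

Since the theorem covers every such sequence, it covers random perturbations of the scores within the slack, as well as the best possible use of the slack. Some of our instances have a negative base utility. This is inessential, because the theorem can be applied to a translate of $S$.

## 3 Technical details

### 3.1 Analysis of double-greedy

Let $s=r/(2q)$, so that $s\le r$, and define
$$Q_i(M)=v_iM-\alpha_iM^2+s\alpha_iM(1-M).$$

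**Lemma 3.1.** *For any sequence, the total utility obtained from item $i$ differs from $\sum_tQ_i(M_i(t))$ by an amount bounded independently of the horizon.*

*Proof.* Sum the memory recurrence and its square over $t$. Up to bounded terms,
$$\sum x_i=\sum M_i,\qquad (1-q^2)\sum M_i^2=2qr\sum x_iM_i+r^2\sum x_i .$$
Hence $\sum x_iM_i=(1+s)\sum M_i^2-s\sum M_i$ up to a bounded term, and the lemma follows. ∎

*Proof* (**Theorem 2.1**). Write $\sum_iQ_i=F+G$, where
$$F(M)=\sum_i(v_iM_i-\alpha_iM_i^2),\qquad G(M)=s\sum_i\alpha_iM_i(1-M_i).$$
As in [2], let $f$ maximize $F$ over probability vectors. There is a $\mu$ with $v_i-2\alpha_if_i\le\mu$ for all $i$, with equality when $f_i>0$. Call $i$ *tight* if equality holds. Put $d=f-M(t)$ and $\|d\|^2=\sum_i\alpha_id_i^2$.

Since $\sum_i d_i=q^t>0$, some item has $d_i>0$, and that item is tight. A tight item has score $\mu+2\alpha_id_i$, and any other item has score at most $v_i<\mu$. So double-greedy uses only tight items, and the item $j$ that it picks satisfies
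$$\alpha_jd_j=\max_i\alpha_id_i\ge0. \tag{1}$$

For every sequence, expanding $F$ around $f$ gives $F(M)\le F(f)-\mu q^t-\|d\|^2$. Equality holds if only tight items are used. Also
$$|G(M)-G(f)|\le r\sum_i\alpha_i|d_i|\le\|d\|^2+E,\qquad E=\min(2\alpha r,\ \alpha nr^2/4).$$
By Lemma 3.1, $U^*\le F(f)+G(f)+E$, and double-greedy loses at most $2E+2\limsup\|d\|^2$. The theorem now follows from two claims about double-greedy. In both, $d'=qd+r(f-e_j)$ is the next value of $d$.

**Claim 1.** $\limsup\|d\|^2\le2\alpha r$.

By (1), $\sum_if_i\alpha_id_i-\alpha_jd_j\le0$. So $\|d'\|^2\le q^2\|d\|^2+2\alpha r^2$, and $1-q^2\ge r$ gives the claim.

**Claim 2.** $\limsup\|d\|^2\le(9n+8)\alpha r^2$.

Here $i$ ranges over items with $\alpha_i>0$. Such an item is used only when $d_i\ge0$, so $d_i\ge-r$ always. If $\alpha_j>0$, then $\sum d_i'\le q\sum d_i$. If $\alpha_j=0$, then every $d_i\le0$ by (1), so $\sum d_i'\le r$. Hence $\limsup\sum d_i\le r$. The convex nonincreasing function
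$$\Phi_t(z)=\sum_i(d_i-z/\alpha_i)^+$$
therefore satisfies $\limsup\Phi_t(0)\le(n+1)r$.

Fix $z\ge2\alpha r$. If $q\alpha_jd_j\ge z+\alpha r$, then $d_j'\ge z/\alpha_j$, and so
$$\Phi_{t+1}(z)\le q\Phi_t(z)+r\sum f_i-r\le q\Phi_t(z).$$
Otherwise (1) gives $\Phi_{t+1}(z+2\alpha r)=0$, and convexity gives $\Phi_{t+1}(z)\le\frac12\Phi_{t+1}(z-2\alpha r)$. By induction on $k$,
$$\limsup\Phi_t(2k\alpha r)\le2^{-k}(n+1)r .$$
Thus $\sum\alpha_i(d_i^+)^2=2\int_0^\alpha\Phi_t(z)\,dz$ has upper limit at most $8(n+1)\alpha r^2$. The negative $d_i$ contribute at most $\alpha nr^2$. ∎

### 3.2 A fashion cycle that repairs itself

We first study an auxiliary process. Fix
$$\gamma=10^{-3},\qquad\theta=10^{-5},\qquad\epsilon=10^{-6}.$$
Let $W\ge10^4$ be an integer, let $T=2W+1/6$, and let $N$ be a positive multiple of $10^6$.

One item is picked at each time $0,1/N,2/N,\dots$. The *age* $g$ of an item is the time since it was last picked, and is initially infinite. Each item has a *level* determined by its age. There is a water item of level $0$, and there are $m_XN$ items of each of five types $X$:

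| Type $X$ | $m_X$ | Level $L_X(g)$ |
|---|---|---|
| $A_1$ | $100$ | $1-e^{(T-W+100)/2-g}$ |
| $A_2$ | $100$ | $(1-\theta)\,(1-e^{(T-W)/3-g})$ |
| $B_1$ | $\gamma$ | $3-2e^{T-W-2\gamma-g}$ |
| $B_2$ | $\gamma$ | $5-4e^{T-W-3\gamma-g}$ |
| $C$ | $W-200$ | $2-e^{T-\gamma/2-g}$ |

Define $V_X$ and $p_X$ by writing $L_X(g)=V_X(1-e^{p_X-g})$. Then $1-\theta\le V_X\le5$ and $W/3\le p_X\le2W$.

A run is *$\epsilon$-greedy* if every pick has level within $\epsilon$ of the highest. Comparing with water gives two facts about such a run.

* **(F1)** An item of type $X$ is picked only at age at least $p_X-2\epsilon$.
* **(F2)** Water is not picked if some item of a type $X$ has age at least $p_X+2\epsilon$.

**Lemma 3.2.** *From time $2\gamma$ on, every $\epsilon$-greedy run splits into rounds with lengths in $[T-\theta,T+3\theta]$, and each $A_1$ item is picked at most three times per round.*

The idea is as follows. The two $A$ types fall due together, and their queue raises the level needed for a pick to about $1$. The two $B$ types reach that level together and raise it slightly further. This holds back the $C$ items until they outrank every $A$ item, so they pass as one unbroken block. The queues scramble the $A$ and $B$ items, but the long wait behind $C$ sorts them again.

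*Proof.* Call a time $t_0$ a *restart* if

1. every $B$ item was last picked in $[t_0-3\gamma,t_0)$, and
2. the $C$ items can be numbered $j=0,1,\dots$ so that the last pick of item $j$ before $t_0$, if any, was no later than $t_0+j/N-T+\theta$.

Initially all levels equal $V_X$. So the run begins with all of $B_2$ and then all of $B_1$, and time $2\gamma$ is a restart. Now shift time so that $0$ is a restart. We follow the run to the next one.

**Claim 1.** *In $[0,W+2\gamma)$ each item other than water is picked exactly once, in consecutive blocks $C,A_1,A_2,B_1,B_2$.*

We use induction on time. While this order is followed, (F1) prevents any second pick in the interval.

A waiting $B$ item has age at most $W+5\gamma$, and from time $W$ on it has age at least $W$. Substituting these ages, the level of a waiting $B_1$ item is at most $0.7$, and at least $0.6$ from time $W$ on. For $B_2$ the corresponding numbers are $0.4$ and $0.2$.

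At time $j/N<W-200$, one of the $C$ items $0,\dots,j$ is still waiting. Its age is at least $T-\theta$, so its level is at least $2-e^{\theta-\gamma/2}>1+\epsilon$. All other types have level at most $1$, so a $C$ item is picked.

From time $W-200$ on, each waiting $A$ item has level within $e^{-100}$ of its $V_X$. The levels of waiting items of types $A_1,A_2,B_1,B_2$ and of water are thus separated by more than $\epsilon$ at the required times. This proves the claim.

By (F1), no $B$ or $C$ item is picked again before time $T-1$.

**Claim 2.** *Before time $T-101$, each $A_1$ item is picked exactly once more and each $A_2$ item exactly twice more. Afterwards each $A$ type can be numbered so that its item $j$ reaches age $p_X$ within $6\epsilon$ of time $T-100+j/N$.*

Suppose that the latest picks of an $A$ type $X$ were, in increasing order, within $\eta\le3\epsilon$ of the times $t_1+j/N$. Suppose also that only $X$ and water can be picked in the window $[t_1+p_X-1,\ t_1+p_X+101]$. We show that the next picks of these items are, in increasing order, within $\eta+3\epsilon$ of $t_1+p_X+j/N$.

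The lower bound follows from (F1). For the upper bound, let $t_2$ be the first step at or after $t_1+p_X+\eta+2\epsilon$. If only $j$ items have been picked again before $t_2+j/N$, then one of the first $j+1$ is waiting with age at least $p_X+2\epsilon$. By (F1) and (F2), a waiting item is then picked. By induction, at least $j+1$ items have been picked by the end of that step. Since $1/N\le\epsilon$, the upper bound follows.

Apply this in turn to $A_2$, $A_1$ and $A_2$. The three values of $t_1+p_X$ are
$$W-100+p_{A_2},\qquad W-200+p_{A_1},\qquad W-100+2p_{A_2}.$$
They lie within $200$ of $4W/3$, $3W/2$ and $5W/3$. So the windows are disjoint and end before $T-101$, and (F1) excludes the other $A$ type from each. Finally,
$$W-200+2p_{A_1}=W-100+3p_{A_2}=T-100.$$
Together with (F1), this proves the claim.

**Claim 3.** *Every pick in $[T-1,T+1]$ has level at least $1-2\theta$.*

At such a time, at most $102N$ picks have been made since $T-101$. So one of the $150N$ items of the $A$ types with number $j<75N$ is still waiting. Its age is at least $p_X+23$, and its level is at least $(1-\theta)(1-e^{-23})>1-2\theta+\epsilon$.

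**Claim 4.** *There is a restart in $[T-\theta,T+3\theta]$.*

Write the time as $T-2\gamma+z$, and number each $B$ type in the order of Claim 1. Item $j$ of either type reaches level $1$ at $z=j/N$. By Claim 3, no $B$ item is picked again while $z<-\theta$. Every $C$ item has level at most
$$2-e^{3\gamma/2-z}\le1+z-3\gamma/2, \tag{2}$$
so none is picked again while $z\le2\theta$.

Now let $2\theta\le z\le3\gamma$, and suppose that some $B$ item is still waiting. Let $j$ be the least number of a waiting item of either $B$ type. At least $2j$ picks have been made since $z=-\theta$, so $j/N\le(z+\theta)/2$. The level of this item is therefore at least
$$1+2\bigl(1-e^{-(z-\theta)/2}\bigr)\ge1+0.99(z-\theta).$$
This exceeds both $1$ and the bound (2) by more than $\epsilon$, so a waiting $B$ item is picked.

Let $t_0$ be the step after the last of the $2\gamma N$ items of the $B$ types is picked. We have shown that $T-\theta\le t_0\le T+3\theta$. All these picks lie in $[T-2\gamma-\theta,t_0)$, which gives condition 1. The $C$ items were last picked at the times $j/N$, which gives condition 2.

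In this round an $A_1$ item is picked once in Claim 1 and once in Claim 2. By (F1) it is picked at most once more. ∎

### 3.3 Scores forced by simple instances

We now begin the proof of Theorem 2.2. Put $\delta=10^{-8}$. We fix a sufficiently large absolute constant $W$, then a sufficiently large multiple $N_0$ of $10^6$, and then $r_0$ small and $n_0$ large. Let $N$ be the largest multiple of $N_0$ with
$$N\le\min\Bigl(\frac n{W+1},\ \frac\delta{2r}\Bigr).$$
Thus $N\ge N_0$ and $N=\Theta(\min(n,1/r))$.

Let each day last $h=-\ln q$ units of *real time*. Then $r\le h\le2r$ and $Nh\le\delta$. Define the *effective age* $\tau$ of an item on day $t$ by
$$e^{-\tau}=qM(t)/r=\sum_{t'<t}x(t')\,e^{-h(t-t')}.$$
It grows by at most $h$ per day. Let $\lambda$ be the real time since the item's last use. Summing a geometric series gives
$$\tau\le\lambda\ \text{ always},\qquad \tau\ge\lambda-2e^{-D}\ \text{ if all past uses are at least }D\ge1\text{ apart}. \tag{3}$$

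We realize the five types in the boredom model by setting
$$\beta_X=\frac{V_Xe^{p_X}}{1+p_X},\qquad\sigma=\frac\alpha{\max_X\beta_X},\qquad\omega=\sigma r,\qquad v_X=\omega V_X,\qquad\alpha_X=q\sigma\beta_X .$$
Then $\alpha_X\le\alpha$, and $\sigma/\alpha$ is an absolute constant. A use at effective age $\tau$ yields $\omega R_X(\tau)$, where
$$R_X(\tau)=V_X\Bigl(1-\frac{e^{p_X-\tau}}{1+p_X}\Bigr).$$
Write the item's score as $\omega S_X(\tau)$. The function $S_X$ is nondecreasing and at most $V_X$.

Set
$$\Gamma=\frac{\delta^3\sigma Nr^2}{180W^2}=\Theta(\alpha\min(r,nr^2)).$$
Call a sequence *good* if it follows $S$ with slack $\delta\omega$ and has $\overline U>U^*-\Gamma$. It suffices to find an instance with no good sequence. **We assume from now on that every instance has one.** Each instance below contains water and has at most $n$ items. We pad it to exactly $n$ items with copies of that water, which changes nothing.

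For $-1\le\ell\le V_X-\delta$, let $g_\ell$ be the age with $L_X(g_\ell)=\ell$. Note that $|g_\ell-p_X|\le21$.

**Lemma 3.3.** *For every type $X$ and every such $\ell$,*
$$S_X(g_\ell-4\delta)\le\ell+\delta\qquad\text{and}\qquad S_X(g_\ell+4\delta)\ge\ell-\delta .$$

*Proof.* For large $W$, the intermediate value theorem gives an $a$ with $|a-g_\ell|\le\delta$ and $e^a/(1+a)=e^{g_\ell}/(1+p_X)$. Put $\rho=(V_X-\ell)/(1+a)$ and $\Delta(z)=e^z-1-z\ge0$. Then $a\le3W$, $\rho\ge\delta/(3W)$, and
$$R_X(\tau)-\ell=\rho\,(1+a-e^{a-\tau})=\rho\,\bigl(\tau-\Delta(a-\tau)\bigr). \tag{4}$$

Consider the instance with $N$ items of type $X$ and water of utility $\omega\ell$. Write the average utility of a sequence as $\omega\ell+\omega\rho Nh\,J$. We may use each item once every $\lceil a/h\rceil$ days. By (3) and (4), this achieves
$$J\ge\frac{a-3e^{-a}}{a+h}\ge1-\frac{\delta^2}{20a},$$
since $W$ is large and $r$ is small.

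Call a use of type $X$ *mistimed* if $|\tau-a|\ge\delta$. For such a use, $\Delta(a-\tau)\ge\delta^2/3$. Suppose that in every prefix of a sequence at least half of the uses of type $X$, up to a bounded number, are mistimed. Consider a prefix of real length $H$ with $k$ such uses in all. The sum of $(R_X(\tau)-\ell)/\rho$ over them is at most $k(1+a)$. By (3) and (4), it is also at most $NH-k\delta^2/6$ plus a bounded term. Eliminating $k$ gives, in the limit,
$$J\le\Bigl(1+\frac{\delta^2}{6(1+a)}\Bigr)^{-1}\le1-\frac{\delta^2}{10a}.$$
Such a sequence loses at least $\omega\rho Nh\delta^2/(20a)\ge\Gamma$, so it is not good.

If $S_X(a+\delta)<\ell-\delta$, a good sequence never uses an item with $\tau\le a+\delta$. All its uses of type $X$ are then mistimed, a contradiction.

If $S_X(a-3\delta)>\ell+\delta$, a good sequence uses water only when every item of type $X$ has $\tau<a-3\delta$. Since $2Nh\le2\delta$, all uses of type $X$ in the next $2N$ days are mistimed. Moreover, any $2N$ consecutive days without water contain at least $N$ repeated uses. These have $\tau\le2\delta$ and are mistimed too. So at least half of each prefix of a stretch between water days is mistimed. For the stretch before the first water day, this holds up to $N$ uses. This is again a contradiction.

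The lemma follows from monotonicity and $|a-g_\ell|\le\delta$. ∎

When $n$ is much smaller than $1/r$, the five types are too few to compete for days. We therefore add a *staple* that takes up most days. It has coefficient $\alpha$ and base utility $2(1+s)\alpha(1-Nh)-s\alpha$. Call a day *free* if the staple is not used.

Describe the staple's memory $M$ by $y=(1-M)/r$, and put $y_0=Nh/r$. Then $y(0)=1/r$ and
$$y(t+1)=qy(t)+\mathbf 1[\text{day }t\text{ is free}]. \tag{5}$$
So $y$ rises by at most $1$ on a free day and falls by at most $1$ on any other day. For a constant $K$, the staple's function in Lemma 3.1 is
$$Q=K-(1+s)\alpha r^2(y-y_0)^2. \tag{6}$$

**Lemma 3.4.** *The staple's score is below $-\delta\omega$ when $y\le y_0-\sqrt N$, and above $(5+\delta)\omega$ when $y\ge y_0+\sqrt N$.*

*Proof.* Consider the staple together with water of utility $\omega\ell$, where $|\ell|\le6$. By (5), (6) and Lemma 3.1, the long-run average utility is the average of
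$$Q+\omega\ell ry=K'-(1+s)\alpha r^2(y-y')^2,$$
for constants $K'$ and $y'$ with $|y'-y_0|\le3\sigma/\alpha\le1$. Using the staple exactly when $y\ge y'$ eventually keeps $|y-y'|\le1$.

If the first assertion fails, take $\ell=-1$. By monotonicity, a good sequence uses the staple whenever $y\ge y_0-\sqrt N$. So eventually $y\le y_0-\sqrt N+1$. If the second assertion fails, take $\ell=6$. A good sequence then uses water whenever $y\le y_0+\sqrt N$, so $y\ge y_0+\sqrt N-1$ always.

In either case the sequence loses at least $\alpha r^2((\sqrt N-2)^2-1)\ge\Gamma$, a contradiction. ∎

### 3.4 Optimality of double-greedy among rules of thumb

*Proof* (**Theorem 2.2**). Take the staple, water of utility $0$, and $m_XN$ items of each type $X$. There are $(W+2\gamma)N+2\le n$ items. Consider a good sequence.

The highest score other than the staple's always lies in $[0,5\omega]$. By Lemma 3.4, $|y-y_0|\le2\sqrt N$ from the first free day on.

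Define *free time* by letting each free day last $1/N$ and every other day last $0$. Consider an interval of days, starting no earlier than the first free day, with real length $\lambda$ and free length $g$. Summing (5) over it gives $|g-\lambda|\le2(2+\lambda)/\sqrt N$. As $N_0$ is large,
$$|g-\lambda|\le\delta/2\qquad\text{whenever }\min(g,\lambda)\le3W. \tag{7}$$

**Claim 1.** *The choices on free days, with ages measured in free time, form an $\epsilon$-greedy run.*

Assume this holds before the current free day. By (F1) and (7), the past uses of any item of the five types are at least $W/4$ apart in real time. By (3) and (7), its age $g$ and effective age $\tau$ either differ by at most $\delta$ or both exceed $3W-1$.

For $-1\le\ell\le V_X-\delta$ we have
$$|L_X(g_\ell\pm5\delta)-\ell|\le6(e^{5\delta}-1)<35\delta .$$
So a level of at most $\ell-35\delta$ implies $\tau\le g_\ell-4\delta$, and a level of at least $\ell+35\delta$ implies $\tau\ge g_\ell+4\delta$. By Lemma 3.3, an item of level $L$ therefore satisfies
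$$S_X(\tau)\le\max(L,-1)+36\delta,\qquad\text{and}\qquad S_X(\tau)\ge L-36\delta\ \text{ if }L\ge0 .$$
For the first inequality take $\ell=\max(L,-1)+35\delta$, and use $S_X\le V_X$ if this exceeds $V_X-\delta$. For the second take $\ell=L-35\delta$. Both inequalities also hold for water.

Let $\Lambda\ge0$ be the highest level. The chosen item has score at least $(\Lambda-37\delta)\omega$. Its level is thus at least $\Lambda-73\delta\ge\Lambda-\epsilon$, which proves the claim.

Put $\rho_X=V_X/(1+p_X)$ and $P=\sum_Xm_X\rho_X$.

**Claim 2.** *The good sequence has $\overline U\le K+\omega hN(P-40/W)$.*

By (6), the staple contributes at most $K$ per day in the long run. Equation (4) with $\ell=0$ and $a=p_X$ gives $R_X(\tau)\le\rho_X\tau$. So by (3), each item of type $X$ earns at most $\omega\rho_X$ per unit of real time in the long run.

By Lemma 3.2, an $A_1$ item earns at most $3\omega$ per round. By (7), a round has real length at least $2W$. The item therefore earns at most $1.5\,\omega/W$ per unit of real time, whereas $\rho_{A_1}\ge1.9/W$. There are $100N$ such items, which gives the claim.

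**Claim 3.** $U^*\ge K-2\alpha r^2+\omega hN(P-5/W)$.

Use the staple exactly when $y\ge y_0$. It then contributes at least $K-2\alpha r^2$ per day, and (7) holds for this sequence too.

Let $\pi_X=\lceil p_X\rceil+1$. The rational numbers $m_X/\pi_X$ sum to less than $1$. Fix a finite word in which each type $X$ has frequency $m_X/\pi_X$ and water fills the rest. The word depends only on $W$, so we may take $N_0$ to be a multiple of its length. Repeat the word on the free days, using the items of each type in cyclic order.

Each item of type $X$ now recurs after exactly $\pi_X$ units of free time. By (3) and (7), its real gaps are at most $p_X+3$, and its effective age at each use is at least $p_X$. Since $R_X(p_X)=\rho_Xp_X$, it earns at least
$$\omega\,\frac{\rho_Xp_X}{p_X+3}\ge\omega\Bigl(\rho_X-\frac{3V_X}{p_X^2}\Bigr)$$
per unit of real time. In the sum $\sum_X3m_XV_X/p_X^2$, type $C$ contributes at most $6W/(2W-1)^2\le2/W$. The other types contribute at most $201\cdot15\cdot9/W^2\le3/W$. This proves the claim.

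By Claims 2 and 3, the sequence loses at least
$$35\sigma Nr^2/W-2\alpha r^2 .$$
This exceeds $\Gamma$ when $N_0$ is large, so the sequence is not good, a contradiction.

Hence one of the instances considered, each of which has at most seven kinds of items, has no good sequence. Since $\delta\omega=\Theta(\alpha r)$ and $\Gamma=\Theta(\alpha\min(r,nr^2))$, the theorem follows. ∎

## 4 Future Work

Our lower bound uses both conditions in the definition of a rule of thumb. Monotonicity lets simple instances determine the scores, and the condition at zero boredom starts the cycle. We do not know whether either can be dropped. The theorem also does not cover scores that depend on the parameters of other items, or random perturbations larger than the slack. It would be interesting to find the least shared information that lets a simple rule beat double-greedy, and to obtain a lower bound with a moderate constant.
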